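# When the mean and spread of point forecasts are enough: sharp bounds for prediction intervals and a dimension-free central limit theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction intervals are often built from several point forecasts by using only their mean and spread. We determine how much this loses when the forecasts are unbiased and linear in i.i.d. innovations whose location, scale and shape are unknown. Let $\Pi$ be the orthogonal projection onto the span of the forecasters' weights, $h$ its largest diagonal entry, and $\delta=\sum_{i,j}(\Pi_{ij}^3+\Pi_{ij}^4)$. Fix a large enough class of laws with bounded eighth moments and densities bounded below on an interval containing the target quantiles. The worst-case loss in Winkler score from keeping only a correlation-adjusted mean and spread lies between $c\min\{1,\delta\}-Ch$ and $C\min\{1,\delta\}$. This holds for every such ensemble, with constants independent of the numbers of forecasters and observations. When $h\to0$, the two statistics are therefore asymptotically enough if and only if $\delta\to0$.

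The proof rests on a central limit theorem of independent interest. Take a non-Gaussian law that has all moments and dominates a multiple of Lebesgue measure on some interval. We find the exact order of the Hellinger distance from the Gaussian for every orthogonal projection of an i.i.d. sample, in every dimension.

## 1. Context of the problem

Many users of forecasts never see the models behind them. They receive $M$ point forecasts $f=(f_1,\dots,f_M)$ of a quantity $Y$ and must produce an interval of level $1-\alpha$. Sebastián, González-Guillén and Juan (2024) ask that its length follow the difficulty of the prediction and that its coverage not depend on its length. Their Heteroscedastic Quantile Regression (HQR) models each endpoint through the mean and standard deviation of the forecasts. They leave two questions open.

1. **Higher moments.** Can the skewness or kurtosis of the forecasts improve the interval, and how many forecasters does that take?
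2. **Quality and correlation.** How should the spread account for forecasters that are unequally accurate and correlated?

We answer both for unbiased linear forecasters. A *regime* is a triple $\vartheta=(\mu,\sigma,P)$, where $P$ is a law with mean 0 and variance 1. Given $\vartheta$, the innovations $\varepsilon_0,\dots,\varepsilon_n$ are i.i.d. with law $P$, and

$$Y=\mu+\sigma\varepsilon_0,\qquad f=\mu\mathbf 1+\sigma A\varepsilon,\qquad \varepsilon=(\varepsilon_1,\dots,\varepsilon_n). \tag{1}$$

Here $A$ is any fixed $M\times n$ matrix of rank $M$. The model covers weighted averages of $n$ comparable observations, and least-squares forecasts from correctly specified regressions with fixed design. The forecasters may share any amount of data.

Put $\Sigma=AA^\top$. The adjusted mean and spread are

$$m=\frac{\mathbf 1^\top\Sigma^{-1}f}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad s^2=\frac1M(f-m\mathbf 1)^\top\Sigma^{-1}(f-m\mathbf 1). \tag{2}$$

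Our bounds depend on $A$ only through the projection $\Pi=A^\top\Sigma^{-1}A$. Write

$$h_i=\Pi_{ii},\qquad h=\max_i h_i,\qquad I_r=\sum_{i,j}\Pi_{ij}^r,\qquad \delta=I_3+I_4. \tag{3}$$

The $h_i$ are the leverages of the observations.

Fix $\alpha\in(0,1)$, a compact interval $J$ and a constant $B$. A regime is *admissible* if:

- $Y$ has a density that is at least $1/B$ on $J$;
- $Y$ falls on each side of $J$ with probability at most $\alpha/2$;
- $\mathbb EY^8\le B$.

An *environment* is any probability distribution on admissible regimes. The regime is drawn from it and is not observed. In a given environment, compare the smallest expected Winkler score among intervals computed from $(m,s)$ with the smallest among intervals computed from all of $f$. Let $\mathcal G(A)$ be the supremum of the difference over environments.

The contributions are the following.

1. **A sharp central limit theorem for projections** (Theorem 1). For independent variables with enough moments and a density component bounded below on an interval, we bound the Hellinger distance to the Gaussian from both sides by cumulant tensors. The constants are dimension-free. For a non-Gaussian i.i.d. law with all moments, the two bounds have the same order for every projection.
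2. **The value of everything beyond the mean and spread** (Theorem 2). For every $A$, we have $\mathcal G(A)\le C\min\{1,\delta\}$. If $J$ and $B$ are large enough, also $\mathcal G(A)\ge c\min\{1,\delta\}-Ch$. The best interval based on $(m,s)$ has exact coverage given its length. Its coverage given all the forecasts is within $C\delta$ of $1-\alpha$ in mean square.

Section 2 reviews earlier work and the tools we use. Section 3 states and proves the results, Section 4 evaluates them on two families of ensembles, and Section 5 concludes.

## 2. Prior work on ensembles and Gaussian approximation

### 2.1 General overview

Nowotarski and Weron (2015) regress quantiles on the individual point forecasts. Gneiting et al. (2005) let the ensemble variance drive the predictive variance. The statistic $m$ is the combination of Bates and Granger (1969). Independence of coverage and length was studied by Feldman et al. (2021). For Gaussian innovations, the sufficiency of $(m,s)$ is classical, and the passage from Gaussian approximation to approximate sufficiency follows Le Cam (1986). The difficulty is to make that approximation sharp when $M$ is large and the forecasts are dependent.

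For one weighted sum, Artstein et al. (2004) bound the relative entropy under a Poincaré inequality. Bobkov et al. (2013) expand it in cumulants when the weights are equal. Klartag and Sodin (2012) exploit cancellation in the sum of cubes of the weights. In higher dimensions, Deng et al. (2026) treat entropy for sums of i.i.d. vectors, and Zhilova (2026) treats convex sets. Our two-sided bound resembles the optimal fourth moment theorem of Nourdin and Peccati (2015) for a single Wiener chaos.

On the statistical side, Duval (2014) identifies when long increments of a compound Poisson process cannot be told from Gaussian ones. Fan et al. (2026) estimate the law of the i.i.d. coefficients of a linear model by a recursive method of moments, with sub-linear sample sizes.

The closest result we know for general projections is the following.

**Theorem** (Bubeck and Ganguly, 2018, Theorem 3). *Let $\varepsilon$ have i.i.d. standardized entries with law $P$ and spectral gap $c_P\in(0,1]$. Let $VV^\top=\mathrm{Id}_M$, $\Pi=V^\top V$ and $\zeta=\max_{i\ne j}|\Pi_{ij}|$. With $\gamma_M$ the standard Gaussian law on $\mathbb R^M$,*

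$$\mathrm{Ent}(V\varepsilon\,\|\,\gamma_M)\le M\min\{2(h+\zeta^2n)/c_P,\,1\}\,\mathrm{Ent}(P\,\|\,\gamma_1).$$

We use the weaker Hellinger distance, assume no spectral gap, and obtain the exact order. We always have $\delta\le2Mh$, and Section 4.2 shows that $I_4$ can be polynomially smaller than $Mh$.

### 2.2 The Winkler score

Let $\ell_\beta(y,q)=\beta(y-q)+(q-y)_+$ be the pinball loss. The Winkler score of $[l,u]$ is

$$\tfrac2\alpha\big(\ell_{\alpha/2}(y,l)+\ell_{1-\alpha/2}(y,u)\big).$$

The best interval is therefore formed by two conditional quantiles. Let $F$ be the distribution function of $Y$ under any mixture of admissible regimes. For $\beta\in\{\alpha/2,1-\alpha/2\}$ there is $q_0\in J$ with $F(q_0)=\beta$, and for every $q\in J$,

$$\mathbb E\ell_\beta(Y,q)-\mathbb E\ell_\beta(Y,q_0)=\int_{q_0}^q(F-\beta)\ge\frac{(q-q_0)^2}{2B}. \tag{4}$$

### 2.3 Distances and standard tools

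For probability laws $\nu_0,\nu_1$, let

$$\Delta(\nu_0,\nu_1)=\int\frac{(d\nu_1-d\nu_0)^2}{d\nu_1+d\nu_0}\le2.$$

It lies between the squared Hellinger distance $\int(\sqrt{d\nu_1}-\sqrt{d\nu_0})^2$ and twice that quantity. Hence

$$\Delta(\nu_0,\nu_2)\le4\Delta(\nu_0,\nu_1)+4\Delta(\nu_1,\nu_2),\qquad \Delta\le\|\nu_1-\nu_0\|_1\le\sqrt{2\Delta}. \tag{5}$$

Applying the same random map to both laws cannot increase $\Delta$. If two joint laws share their first marginal, their $\Delta$ is the average of the conditional ones. By Cauchy–Schwarz,

$$(\mathbb E_1\psi-\mathbb E_0\psi)^2\le\Delta\,(\mathbb E_0\psi^2+\mathbb E_1\psi^2). \tag{6}$$

Tensor norms are Frobenius norms. Let $G\sim\gamma_M$. The Hermite tensors $H_r$ are defined by $e^{\langle t,z\rangle-|t|^2/2}=\sum_r\langle H_r(z),t^{\otimes r}\rangle/r!$. They satisfy $\mathbb E\langle D,H_r(G)\rangle^2=r!\|D\|^2$ for symmetric $D$. If $\psi$ is bounded and $g(z)=\mathbb E\psi(z+\tau G)$, then $\nabla^rg(z)=\tau^{-r}\mathbb E[\psi(z+\tau G)H_r(G)]$. Consequently

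$$\|\nabla^rg(z)\|\le\tau^{-r}\sqrt{r!}\,\big(\mathbb E\psi(z+\tau G)^2\big)^{1/2}. \tag{7}$$

We quote two further results.

*Noncommutative Khintchine inequality* (Buchholz, 2001; Mackey et al., 2014). For symmetric matrices $D_i$, independent uniform signs $\omega_i$ and an integer $j\ge1$,

$$\mathbb E\operatorname{tr}\Big(\sum_i\omega_iD_i\Big)^{2j}\le(2j-1)^j\operatorname{tr}\Big(\sum_iD_i^2\Big)^j. \tag{8}$$

*Cumulant expansion* (Lytova and Pastur, 2009, Proposition 3.1). Suppose $\mathbb E|\xi|^N<\infty$ and $F$ has $N-1$ bounded continuous derivatives. With $\kappa_r$ the $r$-th cumulant,

$$\Big|\mathbb E\,\xi F(\xi)-\sum_{r=1}^{N-1}\frac{\kappa_r(\xi)}{(r-1)!}\,\mathbb EF^{(r-1)}(\xi)\Big|\le C_N\,\mathbb E|\xi|^N\sup|F^{(N-1)}|. \tag{9}$$

## 3. Our results

Let $V$ be an $M\times n$ matrix with $VV^\top=\mathrm{Id}_M$ and columns $v_i$. In model (1) we take $V=\Sigma^{-1/2}A$. Then

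$$\Pi_{ij}=\langle v_i,v_j\rangle,\qquad h_i=|v_i|^2\le1,\qquad \sum_j\Pi_{ij}^2=h_i,\qquad\sum_ih_i=M.$$

The tensor $U_r=\sum_iv_i^{\otimes r}$ has $\|U_r\|^2=I_r$, so $I_r\ge0$. For $r\ge2$,

$$\sum_ih_i^r\le\sum_{i,j}|\Pi_{ij}|^r\le\sum_{i,j}\Pi_{ij}^2\,\frac{h_i^{r-2}+h_j^{r-2}}2=\sum_ih_i^{r-1}. \tag{10}$$

### 3.1 A dimension-free central limit theorem

We begin with two lemmas.

**Lemma 1.** *Let $(\nu_\theta)_{\theta\in[0,1]}$ be probability laws. Suppose that for all $\theta$ and all measurable $\psi$ with $|\psi|\le1$,*

$$|\mathbb E_\theta\psi-\mathbb E_0\psi|\le a_1\sup_t(\mathbb E_t\psi^2)^{1/2}+a_2.$$

*Then $\Delta(\nu_0,\nu_1)\le3(a_1^2+a_2)$.*

*Proof.* Take $\psi=d(\nu_1-\nu_0)/d(\nu_1+\nu_0)$, so that $\Delta=\mathbb E_1\psi-\mathbb E_0\psi=\mathbb E_0\psi^2+\mathbb E_1\psi^2$. Let $x=\sup_t\mathbb E_t\psi^2$. The hypothesis for $\psi^2$ gives $x\le\Delta+a_1\sqrt x+a_2$, hence $x\le2\Delta+a_1^2+2a_2$. The hypothesis for $\psi$ gives $\Delta\le x/4+a_1^2+a_2$. Combine the two. ∎

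**Lemma 2.** *Let $X_1,\dots,X_n$ be independent and $L\ge1$. Let $\phi_{j,0}=1$, and for $1\le l\le r$ let $\phi_{j,l}(X_j)$ have mean zero and second moment at most $L$. For a tuple $(j_1,\dots,j_r)$, let $l_j$ count the occurrences of $j$. Then for every tensor $D$,*

$$\mathbb E\Big(\sum_{j_1,\dots,j_r}D_{j_1\dots j_r}\prod_j\phi_{j,l_j}(X_j)\Big)^2\le(rL)^r\|D\|^2.$$

*Proof.* Terms with different index sets $\{j_1,\dots,j_r\}$ are orthogonal. Each set arises from at most $r^r$ tuples, and each product has second moment at most $L^r$. Apply Cauchy–Schwarz within each set. ∎

**Theorem 1.** *Let $p\ge4$ be even and $B\ge1$. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with mean 0, variance 1 and $\mathbb E\varepsilon_i^{2p}\le B$. Suppose the law of each $\varepsilon_i$ dominates $B^{-1}$ times Lebesgue measure on some interval of length $B^{-1}$. Put $K_r=\sum_i\kappa_r(\varepsilon_i)v_i^{\otimes r}$. Then*

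$$c\min\Big\{1,\sum_{r=3}^p\|K_r\|^2\Big\}\le\Delta(V\varepsilon,\gamma_M)\le C\Big(\sum_{r=3}^p\|K_r\|^2+\sum_ih_i^p\Big),$$

*where $c,C>0$ depend only on $p$ and $B$.*

The upper bound passes through a smooth law with matching moments, a strategy familiar from random matrix universality (Tao and Vu, 2011; Erdős et al., 2012). The splitting in Step 2 is the one Bally and Caramellino (2016) use in fixed dimension. Here it must be controlled by leverages alone, because the usual matrix Chernoff bound would cost a factor $M$.

*Proof.* All constants depend only on $p$ and $B$. Since the variances are 1, the intervals in the hypothesis lie in $[-B-1,B+1]$.

**Step 1: a smooth surrogate.** We find $\tau\in(0,1/2]$, depending only on $p$ and $B$, and independent variables $\xi_i$ with $\mathbb E\xi_i^{2p}\le C$. They are chosen so that $\varepsilon_i'=\xi_i+\tau G_i$, with independent standard normal $G_i$, matches the first $2p-1$ moments of $\varepsilon_i$. The construction is that of Lindsay (1989).

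On polynomials of degree at most $2p$, define

$$\Lambda(Q)=\sum_{j\ge0}\frac{(-\tau^2/2)^j}{j!}\,\mathbb EQ^{(2j)}(\varepsilon_i).$$

Let $Q$ have degree at most $p$ and a coefficient vector of norm 1. The density bound and compactness give $\mathbb EQ(\varepsilon_i)^2\ge c$. Also $|\Lambda(Q^2)-\mathbb EQ(\varepsilon_i)^2|\le C\tau^2$. For small $\tau$, the functional $\Lambda$ is therefore positive definite.

Gauss quadrature now gives a probability law that agrees with $\Lambda$ up to degree $2p-1$. It is supported on the zeros of the monic orthogonal polynomial $Q_p$. Let $\xi_i$ have this law. Since $x^{2p}-Q_p^2$ has degree below $2p$,

$$\mathbb E\xi_i^{2p}=\Lambda(x^{2p})-\Lambda(Q_p^2)\le C.$$

Adding $\tau G_i$ acts on polynomials as $\exp(\tau^2\partial^2/2)$, which inverts the operator in $\Lambda$. The moments therefore match.

**Step 2: $\Delta(V\varepsilon,V\varepsilon')\le C\sum_ih_i^p$.** Since $\mathbb E\xi_i^2\le1$, the density of $\varepsilon_i'$ is at least $c$ on $[-B-1,B+1]$. Let $b$ be the density proportional to $\exp(-1/(1-4B^2x^2))$ on $|x|<1/(2B)$. Let $b_i$ be its translate to the interval given for $\varepsilon_i$. For a constant $\eta\in(0,1/2]$ we can write

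$$\operatorname{law}(\varepsilon_i)=\eta b_i+(1-\eta)R_i,\qquad \operatorname{law}(\varepsilon_i')=\eta b_i+(1-\eta)R_i'.$$

The laws $R_i$ and $R_i'$ share their first $2p-1$ moments and have bounded $2p$-th moments.

Let $S$ contain each index independently with probability $\eta$. In both vectors, draw the coordinates $j\in S$ as $X_j\sim b_j$. Draw the others from $R_i$ or $R_i'$ respectively. Put $\Gamma=\sum_{j\in S}v_jv_j^\top$.

We first show that $\Gamma$ is well conditioned. Symmetrization, (8) and monotonicity of the trace give

$$\mathbb E\operatorname{tr}(\Gamma-\eta\,\mathrm{Id})^{2p-2}\le C\operatorname{tr}\Big(\sum_ih_iv_iv_i^\top\Big)^{p-1}\le C\sum_ih_i^p.$$

For the last inequality, let $x$ be a unit eigenvector of $\sum_ih_iv_iv_i^\top$. Its eigenvalue is $\sum_ih_i\langle v_i,x\rangle^2$, and $\sum_i\langle v_i,x\rangle^2=1$. Apply Jensen's inequality and sum over an orthonormal eigenbasis. By Markov's inequality, $\Gamma\succeq(\eta/2)\mathrm{Id}$ except with probability $C\sum_ih_i^p$.

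Fix such an $S$ and a measurable $\psi$ with $|\psi|\le1$. Let $\varphi(z)=\mathbb E\psi(z+\sum_{j\in S}v_jX_j)$. Any $v\in\mathbb R^M$ can be written as

$$v=\sum_{j\in S}w_jv_j,\qquad w_j=\langle v_j,\Gamma^{-1}v\rangle,\qquad |w|^2\le\frac{2|v|^2}\eta.$$

Moving $z$ by $tv$ thus amounts to shifting each density $b_j$ by $tw_j$. Differentiating $2p$ times in $t$ yields

$$\partial_v^{2p}\varphi(z)=\mathbb E\Big[\psi\Big(z+\sum_{j\in S}v_jX_j\Big)\sum_{j_1,\dots,j_{2p}\in S}w_{j_1}\cdots w_{j_{2p}}\prod_{j\in S}\frac{b_j^{(l_j)}}{b_j}(X_j)\Big].$$

For $l\ge1$, the ratio $b_j^{(l)}/b_j$ is centred and square integrable under $b_j$. Lemma 2 gives $|\partial_v^{2p}\varphi|\le C|v|^{2p}$.

Now replace the coordinates outside $S$ one at a time. By Taylor's formula and the matching moments, replacing coordinate $i$ changes the expectation of $\psi$ by at most $Ch_i^p$. Summing over $i$ and adding the exceptional event bounds the $L^1$ distance by $C\sum_ih_i^p$. The claim follows from (5).

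**Step 3: from the surrogate to the Gaussian.** Let $\xi'$ have i.i.d. $N(0,1-\tau^2)$ entries. Put

$$X_\theta=V(\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'),\qquad Z_\theta=X_\theta+\tau G.$$

Then $Z_0\sim\gamma_M$, and $Z_1$ has the law of $V\varepsilon'$. For $|\psi|\le1$ and $g$ as in (7), Gaussian integration by parts gives

$$\frac d{d\theta}\mathbb Eg(X_\theta)=\frac12\sum_i\Big(\theta^{-1/2}\,\mathbb E\,\xi_i\,\partial_{v_i}g(X_\theta)-(1-\tau^2)\,\mathbb E\,\partial_{v_i}^2g(X_\theta)\Big).$$

Apply (9) to $\xi_i$ with $N=2p$. The first cumulant vanishes, and the second cancels the last term. For $3\le r<2p$ we have $\kappa_r(\xi_i)=\kappa_r(\varepsilon_i)$. By (7), the remainder is at most $Ch_i^p$. Therefore

$$\frac d{d\theta}\mathbb E\psi(Z_\theta)=\sum_{r=3}^{2p-1}\frac{\theta^{r/2-1}}{2(r-1)!}\,\mathbb E\langle K_r,\nabla^rg(X_\theta)\rangle+O\Big(\sum_ih_i^p\Big).$$

By (7) and Jensen's inequality, the $r$-th term is at most $C\|K_r\|(\mathbb E\psi(Z_\theta)^2)^{1/2}$ in absolute value. For $p<r<2p$, (10) gives $\|K_r\|^2\le C\sum_ih_i^p$. Integrating in $\theta$ and applying Lemma 1 gives

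$$\Delta(V\varepsilon',\gamma_M)\le C\Big(\sum_{r=3}^p\|K_r\|^2+\sum_ih_i^p\Big).$$

Together with Step 2 and (5), this is the upper bound.

**Step 4: the lower bound.** Write $Z=V\varepsilon$ and $\Delta=\Delta(Z,\gamma_M)$. Define random symmetric tensors $W_r$, for $r\le p$, by the following identity of formal series up to order $p$:

$$\sum_r\frac{\langle W_r,t^{\otimes r}\rangle}{r!}=\exp\Big(\langle t,Z\rangle-\frac{|t|^2}2-\sum_{r\ge3}\frac{\langle K_r,t^{\otimes r}\rangle}{r!}\Big)=\prod_j\frac{e^{\langle t,v_j\rangle\varepsilon_j}}{\mathbb Ee^{\langle t,v_j\rangle\varepsilon_j}}.$$

The coefficients of positive order in each factor are centred polynomials in $\varepsilon_j$ with bounded second moments. Since $V^\top$ is an isometry, Lemma 2 gives

$$\mathbb E\langle D,W_r\rangle=0,\qquad \mathbb E\langle D,W_r\rangle^2\le C\|D\|^2\qquad(1\le r\le p). \tag{11}$$

Fix $3\le r\le p$. Comparing generating series shows that $H_r(Z)-K_r-W_r$ is a fixed linear combination of symmetrized products

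$$K_{r_1}\otimes\dots\otimes K_{r_l}\otimes W_j,\qquad l\ge1,\quad 3\le r_1,\dots,r_l<r.$$

Products with $j=0$ have $l\ge2$.

Let $x=\|K_r\|$ and $y=\max_{3\le j<r}\|K_j\|$, with $y=0$ if $r=3$. Suppose $x>0$ and $y\le1$, and take $\psi=\langle K_r,H_r\rangle/x$. Under $\gamma_M$, it has mean 0 and variance $r!$. By (11), $\psi(Z)$ has variance at most $C$ and a mean $d$ with $|d-x|\le Cy^2$. Inequality (6) gives $d^2\le\Delta(C+d^2)$, so $\min\{1,d^2\}\le C\Delta$. Hence

$$\min\{1,x^2\}\le C\big(\Delta+\min\{1,y^2\}\big).$$

This is trivially true as well if $x=0$ or $y>1$. Induction on $r$ gives $\min\{1,\|K_r\|^2\}\le C\Delta$ for all $3\le r\le p$. ∎

**Corollary 1.** *Let the $\varepsilon_i$ be i.i.d. with a standardized non-Gaussian law $P$. Suppose $P$ has all moments and dominates a positive multiple of Lebesgue measure on some interval. Let $p\ge4$ be the least even order with $\kappa_p\ne0$. Then for all $n$, $M$ and $V$,*

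$$\Delta(V\varepsilon,\gamma_M)\asymp\min\Big\{1,\sum_{r=3}^p\kappa_r^2I_r\Big\},$$

*with constants depending only on $P$. Thus a sequence of projections approaches the Gaussian in total variation if and only if this sum tends to zero.*

*Proof.* Such a $p$ exists. Otherwise $\varepsilon_1-\varepsilon_2$ would have Gaussian moments, and Cramér's decomposition theorem would make $P$ Gaussian. Now $\|K_r\|^2=\kappa_r^2I_r$, and $\sum_ih_i^p\le I_p$ because $p$ is even. Apply Theorem 1 and (5). ∎

Some continuity assumption is necessary, since discrete laws have $\Delta=2$. Ours allows atoms, jumps in the density and gaps in the support.

### 3.2 The value of everything beyond the mean and spread

Let $\widehat C$ be the interval whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $Y$ given $(m,s)$. Let $z_\alpha$ be the standard normal quantile of level $1-\alpha/2$.

**Theorem 2.** *Consider model (1). The constants below depend only on $\alpha$, $J$ and $B$.*

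*(a) For every $A$, $\mathcal G(A)\le C\min\{1,\delta\}$. Moreover, in every environment, $\mathbb P(Y\in\widehat C\mid|\widehat C|)=1-\alpha$ and*

$$\mathbb E\big(\mathbb P(Y\in\widehat C\mid f)-(1-\alpha)\big)^2\le C\delta.$$

*(b) Suppose $J\supseteq[-z_\alpha-1,z_\alpha+1]$ and $B$ exceeds a threshold depending on $\alpha$ and $J$. Then for every $A$,*

$$\mathcal G(A)\ge c\min\{1,\delta\}-Ch.$$

*Under the conditions of (b), along any sequence of ensembles with $h\to0$, we have $\mathcal G(A)\to0$ if and only if $I_3+I_4\to0$.*

*Proof.* Let $Z=\Sigma^{-1/2}f$, and let $u$ be the unit vector along $\Sigma^{-1/2}\mathbf 1$. Knowing $T=(m,s)$ is the same as knowing $\langle u,Z\rangle$ and $|Z|$. So $T$ labels the orbits of the group of orthogonal maps that fix $u$.

**Part (a).** Let $R$ be uniform on this group and independent of everything else. Put $\tilde Z=RZ$. Then $\tilde Z$ and $Z$ have the same $T$, and $Y$ is independent of $\tilde Z$ given $T$.

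Admissibility bounds $|\mu|$ and $\sigma$ from above. It also bounds $\sigma$ from below, since $\sigma^2\ge|J|^3/(12B)$. So Theorem 1 applies with $p=4$, uniformly over regimes. Given the regime, the law of $Z$ is within $C\delta$, in $\Delta$, of $N(\mu\Sigma^{-1/2}\mathbf 1,\sigma^2\mathrm{Id})$. This Gaussian law is invariant under $R$, so the same bound holds for $\tilde Z$. Using (5) and averaging over regimes,

$$\Delta_*:=\Delta\big((Y,Z),(Y,\tilde Z)\big)\le C\min\{1,\delta\}. \tag{12}$$

Fix $\beta\in\{\alpha/2,1-\alpha/2\}$. Let $q(z)$ and $q^*(z)$ be $J$-valued versions of the $\beta$-quantile of $Y$ given $Z=z$ and given $T=T(z)$. Put

$$\rho=q-q^*,\qquad\psi(y,z)=\ell_\beta(y,q^*(z))-\ell_\beta(y,q(z)).$$

Then $|\psi|\le|\rho|$, and the loss for this endpoint is $\mathbb E\psi(Y,Z)$. The quantile of $Y$ given $\tilde Z$ is $q^*(\tilde Z)$, so (4) gives

$$\mathbb E\psi(Y,Z)\ge\frac{\mathbb E\rho(Z)^2}{2B},\qquad \mathbb E\psi(Y,\tilde Z)\le-\frac{\mathbb E\rho(\tilde Z)^2}{2B}. \tag{13}$$

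Let $d=\mathbb E\psi(Y,Z)-\mathbb E\psi(Y,\tilde Z)$. By (6) and (13),

$$d^2\le\Delta_*\big(\mathbb E\rho(Z)^2+\mathbb E\rho(\tilde Z)^2\big)\le2B\Delta_*d.$$

Hence $\mathbb E\psi(Y,Z)\le d\le2B\Delta_*$. Adding the two endpoints and using (12) bounds $\mathcal G(A)$.

The interval $\widehat C$ has coverage $1-\alpha$ given $T$, and its length is a function of $T$. This gives exact coverage given the length.

For the last claim, put $e(z)=\mathbb P(Y\in\widehat C\mid Z=z)-(1-\alpha)$, $x=\mathbb Ee(Z)^2$ and $\tilde x=\mathbb Ee(\tilde Z)^2$. The function $e(z)\big(\mathbb 1\{y\in\widehat C\}-(1-\alpha)\big)$ has mean $x$ under $(Y,Z)$ and mean 0 under $(Y,\tilde Z)$. So (6) gives $x^2\le\Delta_*(x+\tilde x)$. Applying (6) to $e^2$ gives $\tilde x-x\le\sqrt{\Delta_*(x+\tilde x)}$, hence $\tilde x\le3x+\Delta_*$. Together these give $x\le5\Delta_*$.

**Part (b).** If $M\le2$, then $\delta\le4h$ by (10), and the claim holds for $C\ge4c$. Assume $M\ge3$.

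*The environment.* For $\theta\in[0,1]$, let $P_\theta$ be the law of

$$\sqrt{1-\theta\lambda a^2}\,G_1+a(N-\theta\lambda),$$

where $G_1$ is standard normal and $N$ is an independent Poisson variable of mean $\theta\lambda$. Each $P_\theta$ is standardized, $P_0$ is Gaussian, and $\kappa_r(P_1)=\lambda a^r$ for $r\ge3$.

Let $F_\theta$ be the distribution function of $P_\theta$, and $\Phi=F_0$. At $\lambda=0$, the derivative of $F_1(z_\alpha)$ in $\lambda$ is

$$\Phi(z_\alpha-a)-\Phi(z_\alpha)+\big(a+\tfrac12a^2z_\alpha\big)\Phi'(z_\alpha).$$

Fix $a>0$ large enough to make this positive. Then fix $\lambda>0$ so small that $\lambda a^2\le1/4$, that $F_1(z_\alpha)>1-\alpha/2$, and that the two target quantiles of $P_1$ are within 1 of $\pm z_\alpha$. The regimes $(0,1,P_0)$ and $(0,1,P_1)$ are admissible for large $B$. Give each probability $1/2$.

*Reduction to two distances.* Let $\pi_Z$ and $\pi_T$ be the posterior probabilities of $P_1$. Let $Q(\pi)$ be the $1-\alpha/2$ quantile of $(1-\pi)P_0+\pi P_1$. On $[Q(1),Q(0)]$ we have $F_1\ge1-\alpha/2\ge F_0$, never with both equalities. So $F_1-F_0\ge c$ there. Both densities are bounded, and it follows that $|Q(\pi)-Q(\pi')|\ge c|\pi-\pi'|$.

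Let $\Delta_Z$ and $\Delta_T$ be the values of $\Delta$ between the two regimes for $Z$ and for $T$. We have $\pi_T=\mathbb E[\pi_Z\mid T]$, $\operatorname{Var}\pi_Z=\Delta_Z/8$ and $\operatorname{Var}\pi_T=\Delta_T/8$. The first inequality in (13) now gives

$$\mathcal G(A)\ge c\,\mathbb E(\pi_Z-\pi_T)^2=\frac c8(\Delta_Z-\Delta_T).$$

Theorem 1 gives $\Delta_Z\ge c\min\{1,\delta\}$. It remains to prove $\Delta_T\le Ch$.

*What the mean and spread can detect.* Let $\psi$ be a function of $T$ with $|\psi|\le1$, viewed as a function on $\mathbb R^M$. Take $\tau^2=1/2$ and $g$ as in (7). Under $P_\theta$, write $Z=X_\theta+\tau G$ by splitting off part of the Gaussian component. Differentiating the Poisson mean, the centring and the Gaussian variance gives

$$\begin{aligned}\frac d{d\theta}\mathbb E_\theta\psi&=\lambda\sum_i\mathbb E\Big[g(X_\theta+av_i)-g(X_\theta)-a\,\partial_{v_i}g(X_\theta)-\tfrac{a^2}2\partial_{v_i}^2g(X_\theta)\Big]\\&=\lambda\sum_{r\ge3}\frac{a^r}{r!}\,\mathbb E\langle U_r,\nabla^rg(X_\theta)\rangle.\end{aligned}\tag{14}$$

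The series converges absolutely by (7).

Fix a point $w$ and a two-dimensional subspace containing $u$ and $w$. Let $R$ be uniform among the orthogonal maps that fix this plane pointwise. The function $g$ is invariant under these maps, and they fix $w$. So $\nabla^rg(w)$ is invariant too. In $\langle U_r,\nabla^rg(w)\rangle$ we may therefore replace $U_r$ by its orthogonal projection $\bar U_r=\mathbb E\,R^{\otimes r}U_r$. It satisfies

$$\|\bar U_r\|^2=\sum_{i,j}\mathbb E\langle v_i,Rv_j\rangle^r.$$

Write $v_i=x_i+y_i$, with $x_i$ in the plane and $y_i$ orthogonal to it. Put $D=M-2$. Then

$$\sum_{i,j}\langle x_i,x_j\rangle^2=2,\qquad\sum_i|y_i|^4\le hD,\qquad\Big|\sum_it_ix_i\Big|\le|t|\quad(t\in\mathbb R^n).$$

The variable $\langle v_i,Rv_j\rangle$ has the law of $\langle x_i,x_j\rangle+|y_i||y_j|\omega$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^D$. The law of $\omega$ is symmetric, with $\mathbb E\omega^2=1/D$ and $\mathbb E\omega^4\le3/D^2$. Thus

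$$\|\bar U_3\|^2=\sum_{i,j}\langle x_i,x_j\rangle^3+\frac3D\Big|\sum_i|y_i|^2x_i\Big|^2\le5h.$$

For $r\ge4$, we use $|\langle v_i,Rv_j\rangle|\le1$ to get

$$\|\bar U_r\|^2\le8\sum_{i,j}\Big(\langle x_i,x_j\rangle^4+\frac{3|y_i|^4|y_j|^4}{D^2}\Big)\le40h^2.$$

These bounds hold for every $w$. Inserting them and (7) into (14) gives

$$\Big|\frac d{d\theta}\mathbb E_\theta\psi\Big|\le\lambda\sqrt{40h}\,\sum_{r\ge3}\frac{(a/\tau)^r}{\sqrt{r!}}\,(\mathbb E_\theta\psi^2)^{1/2}.$$

Lemma 1, applied to the laws of $T$, yields $\Delta_T\le Ch$. ∎

#### Computing the two statistics

The user does not need to know $A$. The forecast errors $f-Y\mathbf 1$ have second-moment matrix

$$\Omega=\mathbb E[\sigma^2]\,(\Sigma+\mathbf 1\mathbf 1^\top).$$

By the Sherman–Morrison formula, replacing $\Sigma$ with $\Omega$ in (2) leaves $m$ unchanged and rescales $s$ by a constant. This answers the second question of Section 1. When $\delta$ is small, it is enough to use the Mahalanobis size of the disagreement, measured with the covariance matrix of the forecast errors.

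If the forecasters have equal variances and equal correlations, $m$ is their ordinary mean and $s$ is a multiple of their ordinary standard deviation. These are exactly the regressors of HQR.

## 4. Two families of ensembles

The lower bounds on $\mathcal G$ in this section assume the conditions of Theorem 2(b).

### 4.1 Disjoint or nested windows

Suppose forecaster $j$ averages its own block of $k_j$ observations. Then $\Pi$ is block diagonal with entries $1/k_j$, and

$$I_r=\sum_{j=1}^Mk_j^{2-r},\qquad h=\frac1{\min_jk_j}.$$

Averages over nested windows span the same space, with $k_j$ the successive differences of the window lengths.

For equal blocks of size $k$, once $M$ and $k$ both exceed a fixed constant,

$$\mathcal G(A)\asymp\min\{1,M/k\}.$$

With three forecasters, as in the application of Sebastián et al., no post-processing gains more than $O(1/k)$ over the mean and spread in this model.

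The first question of Section 1 now has a quantitative answer. Under the hypotheses of Corollary 1, the distance between the forecasts and their Gaussian counterpart is as follows.

| Innovations | Order of $\Delta$ | Shape becomes detectable at |
|---|---|---|
| $\kappa_3\ne0$ | $\min\{1,M/k\}$ | $M\asymp k$ |
| $\kappa_3=0$, $\kappa_4\ne0$ | $\min\{1,M/k^2\}$ | $M\asymp k^2$ |

Forecasters that average more data therefore reveal less about the shape of the distribution.

The term $-Ch$ in Theorem 2(b) cannot simply be deleted. For two equal blocks, $(m,s)$ determines the unordered pair of forecasts, which is sufficient. So $\mathcal G(A)=0$, although $\delta>0$.

### 4.2 Forecasters that share all their data

For every ensemble, Jensen's inequality gives $I_4\ge\sum_ih_i^4\ge M^4/n^3$. So if $M\ge n^{3/4}$ and $h$ is small enough, the mean and spread lose a constant amount in the worst case, whatever the weights.

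The exponent $3/4$ is the exact threshold for Gaussian approximation of incoherent projections of symmetric laws. Suppose $h_i\asymp M/n$, and $|\Pi_{ij}|\le C\sqrt M/n$ for $i\ne j$. Since $\sum_{i,j}\Pi_{ij}^2=M$,

$$I_4\asymp\frac{M^4}{n^3}+\frac{M^2}{n^2}.$$

Take symmetric innovations with $\kappa_4\ne0$ that satisfy Corollary 1. The projection approaches the Gaussian in total variation if and only if $M=o(n^{3/4})$. The bound of Bubeck and Ganguly tends to zero here only when $M=o(n^{1/2})$.

## 5. Conclusions and future work

For unbiased linear forecasters and admissible regimes, the number $I_3+I_4$ determines the worst-case value of looking beyond the mean and spread, up to constants and a leverage term. When it is small, the two statistics nearly attain the best Winkler score, and their interval is nearly valid given every forecast. When it is not small and the leverages are, two fixed regimes already make the remaining information useful.

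The results have three limits. They concern the best functions of $(m,s)$ in a known environment, so they cover neither the linear form of HQR nor the error from fitting it on a finite history. Model (1) excludes nonlinear forecasters, regime-dependent biases and autoregressive dependence of the target on the same innovations. Finally, the constants are not explicit.

Two questions remain. One is the exact order of $\mathcal G(A)$ when $\min\{1,\delta\}$ is at most a constant multiple of $h$. The other is whether Theorem 1 holds in relative entropy for laws with bounded densities.
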